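\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\MM{\mathbb M}\def\RR{\mathbb R}
\def\cG{\mathcal G}\def\cE{\mathcal E}\def\cI{\mathcal I}
\def\one{\mathbf 1}\def\ba{\mathbf a}
\def\err{\mathrm{err}}\def\Lip{\mathrm{Lip}}\def\Cov{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Mean-variance portfolio selection with a bounded hidden drift: schemes of optimal order in the time step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the optimal mean-variance wealth and portfolio of an investor who observes only stock prices. The volatility is constant. The market price of risk is bounded and independent of the price noise, and is the sum of an It\^o process with bounded coefficients and a process that jumps on an independent Poisson clock. For one stock with a static two-valued drift, Xiong, Xu and Zheng obtained the error $O(\sqrt\delta+m^{-1/2})$ with time step $\delta$ and $m$ particles. First, we reduce the time discretization error at the grid dates to $O(\delta)$, with a constant that is polynomial in the horizon when errors are measured relative to the distance of the wealth from its target level. No method that reads $O(1/\delta)$ prices has a better order for the terminal wealth, unless the drift is static. Then, for a fixed finite-state Markov drift, we give a deterministic scheme with cost $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ for accuracy $\varepsilon$. In the static two-valued model its relative error is $O(e^{-\sqrt m/C})$ on every path, for $m$ above an explicit threshold. Finally, given access to the smoother of the discretized model, log-concave sampling yields the relative error $O(\delta+m^{-1/2})$, with constants polynomial in the horizon and independent of the numbers of stocks and states.
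\end{abstract}

\section{Introduction}

Markowitz \cite{M} measured the risk of an investment by the variance of its outcome. The dynamic versions of his problem were solved by Li and Ng \cite{LN} and Zhou and Li \cite{ZL} for an investor who knows the drifts of the stocks. When only prices are observed, the drifts have to be filtered and the optimal strategy is rarely explicit. Xiong and Zhou \cite{XZ} separated filtering from optimization and proposed a particle scheme. They proved that the approximate wealth converges, without a rate.

Xiong, Xu and Zheng \cite{XXZ} considered one stock whose drift is a time-independent random variable with two values. Their scheme combines Malliavin calculus, an Euler step $\delta$ and $m$ independent particles. Their main result \cite[Theorem 4.2]{XXZ} is that the portfolio $u$ and the wealth $Y$ satisfy, at each grid date,
\begin{equation}\label{old}
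\|u_t-u_t^{\delta,m}\|_2+\|Y_t-Y_t^{\delta,m}\|_2\le \mathrm{const}\cdot\big(\sqrt\delta+m^{-1/2}\big).
\end{equation}
This guarantees accuracy $\varepsilon$ at a cost of order $\varepsilon^{-4}$ per date. The constant can be exponential in the horizon; see Section \ref{s:comp}.

Other work treats more general priors. For a static drift, Karatzas and Zhao \cite{KZ} express optimal strategies through Gaussian integrals, and De Franco, Nicolle and Pham \cite{DNP} reduce the Markowitz problem to a semilinear PDE. For a hidden Markov chain, Elliott, Siu and Badescu \cite{ESB} characterize the mean-variance solution, Yang, Yin and Zhang \cite{YYZ} prove convergence of a numerical method for a related model, and Sass and Haussmann \cite{SH} give Malliavin formulas for utility maximization. More recently, Lauri\`ere, Tan and Yang \cite{LTY} proved convergence of the values of particle approximations to partially observed control problems, and Husain and Jaimungal \cite{HJ} tested a deep learning method in high dimension. We know of no error bound for the mean-variance strategy under a moving hidden drift that has the optimal order, or whose constant is polynomial in the horizon.

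We work with $d$ stocks and constant volatility. The market price of risk is bounded by $R$, is independent of the price noise, and diffuses or jumps at a rate at most $\lambda$, in the sense of Assumption (A) below. For a horizon $T$ divided into $n$ steps, put
\[
\delta=T/n,\qquad L=1+R^2T,\qquad \Gamma=L+\lambda T .
\]
The optimal wealth is steered towards a level $c$, which we regard as given, as is done in \cite{XXZ}. Errors are measured at the grid dates, in $L^p$ for any $2\le p<\infty$, relative to the distance of the wealth from the discounted level. Such bounds imply absolute bounds of the type \eqref{old}. There are four results.

First, for $n\ge C_p\Gamma^3$, time can be discretized with error $C_p\Gamma^3/n$ using only the prices at the grid dates. For a static drift the error is zero (Theorem \ref{t:time}).

Second, for a Markov drift with $K$ states, a deterministic scheme keeps this accuracy with $O_K((L+\log n)^{2K-2})$ particles (Theorem \ref{t:det}). In the model of \cite{XXZ}, the right-hand side of \eqref{old} is replaced by $Ce^{-\sqrt m/C}$ on every price path, with an absolute constant $C$, once $n\ge L$ and $m\ge C(L+\log n)^2$.

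Third, for every drift in our class, a random scheme has error
\[
C_p\big(\Gamma^3/n+L/\sqrt m\big)\qquad (n\ge C_p\Gamma^3,\ m\ge L^2),
\]
where $C_p$ depends on $p$ alone (Theorem \ref{t:mc}). It evaluates the smoother of the discretized model $O(mL\log(2mL))$ times per date, on average. For a Markov chain, each evaluation costs $n$ times a polynomial in $K$ and $d$. The scheme rests on the observation that the state price density is a log-concave function of the returns, whatever the prior.

Fourth, if the drift is not static, no method that reads the prices at $n$ dates approximates the terminal wealth with $L^2$ error $o(1/n)$, even if it chooses the dates adaptively (Theorem \ref{t:low}). For a fixed non-static chain, the cost of the deterministic scheme is therefore optimal up to logarithmic factors.

Section 2 collects the tools that we quote. Section 3 sets up the model and represents the optimal strategy. Section 4 contains the schemes, their analysis and the lower bound.

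\section{Preliminaries}

The letter $C$ denotes absolute constants, and $C_p,C_K,C_{p,K}$ depend only on their subscripts. Their values may change from line to line. We write $|\cdot|$ for Euclidean norms, $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T];\RR^d)$, and $\|\cdot\|_p$ for the $L^p$ norm under the physical measure $\PP$. Arithmetic operations, elementary functions and exponentials of matrices of fixed size have unit cost.

We use four known theorems.

\begin{theorem}[Clark--Ocone formula; {\cite[Theorem 6.1.1]{NN}}]\label{t:CO}
If $F\in\mathbb D^{1,2}$ is a functional of a Brownian motion $X$ on $[0,T]$ with natural filtration $(\cG_t)$, then $F=\EE F+\int_0^T\EE(D_tF|\cG_t)\cdot dX_t$.
\end{theorem}

\begin{theorem}[Brascamp--Lieb \cite{BL}]\label{t:BL}
Let $\nu$ have a density proportional to $\exp(-U(x)-|x-y|^2/(2h))$, with $U$ smooth and convex. Then $|\Cov_\nu(f,g)|\le h\,\Lip(f)\Lip(g)$ for real Lipschitz functions $f,g$.
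\end{theorem}

\begin{theorem}[Trapezoidal rule; {\cite[Theorem 5.1]{TW}}]\label{t:trap}
Let $f$ be analytic in the strip $|\mathrm{Im}\,x|<1$ and tend to zero uniformly at infinity there. If $\int_\RR|f(x+\mathrm iy)|dx\le B$ for $|y|<1$, then for $\ell>0$,
\[
\Big|\frac1\ell\sum_{j\in\mathbb Z}f(j/\ell)-\int_\RR f\Big|\le\frac{2B}{e^{2\pi\ell}-1}.
\]
\end{theorem}

\begin{theorem}[Carath\'eodory recombination; see \cite{LL}]\label{t:car}
Given a positive measure with $j'$ atoms and $j$ real functions, one of them the constant $1$, there is a positive measure on at most $j$ of these atoms that gives each function the same integral. It can be found from the function values in $O(j'j^3)$ operations.
\end{theorem}

We also need an elementary estimate that does not depend on the dimension.

\begin{lemma}\label{l:mart}
Let $M$ be a continuous vector martingale with $M_0=0$ and $d\,\mathrm{tr}[M]_s\le\gamma(s)ds$, where $\gamma$ is deterministic and $\int_0^t\gamma\le v$. Then $\EE\exp(|M_t|^2/(4v))\le\sqrt2$.
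\end{lemma}
\begin{proof}
It\^o's formula gives $\EE|M_t|^{2j}\le j(2j-1)\int_0^t\gamma(s)\EE|M_s|^{2j-2}ds$. By induction, $\EE|M_t|^{2j}\le(2j-1)!!\,(\int_0^t\gamma)^j$, which is at most the corresponding moment of $N(0,v)$. Now sum the exponential series.
\end{proof}

\section{Problem formulation}

\subsection{Model setup}

The market has a bond with constant interest rate $r$ and $d$ stocks with prices
\[
dS^i_t=S^i_t\big(\mu^i_t\,dt+(\sigma\,dW_t)^i\big),\qquad t\in[0,T].
\]
Here $W$ is a $d$-dimensional Brownian motion and $\sigma$ is a constant invertible matrix. Put
\[
\theta_t=\sigma^{-1}(\mu_t-r\one),\qquad X_t=\int_0^t\theta_s\,ds+W_t .
\]
Each of $X_t$ and $S_t$ is a known function of the other. The investor's information is the completed filtration $(\cG_t)$ of $X$. The following is assumed throughout.

\medskip\noindent
{\bf Assumption (A).} The process $\theta$ is independent of $W$, $|\theta_t|\le R$, and $\EE\|\theta\|^2>0$. For some $\lambda\ge0$ it can be written $\theta=B+M+J$, where
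\begin{itemize}
\item $|B_t-B_s|\le\lambda R|t-s|$;
\item $M$ is a continuous martingale with $M_0=0$ and $d\,\mathrm{tr}[M]_t\le\lambda R^2dt$;
\item $J_t=\vartheta_{N_t}$, where $|\vartheta_i|\le R$ for $i\ge0$, and $N$ is a Poisson process of rate $\lambda$ on $[0,\infty)$, independent of $(B,M,(\vartheta_i))$.
\end{itemize}

No Markov property is required. We call $\theta$ \emph{static} if it is almost surely constant in time. Every bounded nonzero static drift independent of $W$ satisfies (A) with $\lambda=0$. The model of \cite{XXZ} is the case $d=\sigma=1$, $\theta\in\{a-r,b-r\}$. By uniformization, a finite-state Markov chain with exit rates at most $\lambda$ is of the form $J$.

A portfolio $u$, the vector of amounts held in the stocks, is \emph{admissible} if it is $(\cG_t)$-progressive and $\EE\|u\|^2<\infty$. Its wealth satisfies
\begin{equation}\label{wealth}
dY_t=rY_t\,dt+\sigma^\top u_t\cdot dX_t,\qquad Y_0=y_0>0 .
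\end{equation}
Write $y_T=y_0e^{rT}$ and fix $z\ne y_T$; for $z=y_T$ the solution is $u=0$.

\medskip\noindent
\emph{Problem (MV).} Minimize $\mathrm{Var}(Y_T)$ over admissible portfolios with $\EE Y_T=z$.

\subsection{The reference measure}

Let $\Pi$ be the law of $(B,M,N,(\vartheta_i))$, and regard $\theta$ as a function of these variables. Put
\[
X(g)=\int_0^Tg_s\cdot dX_s,\qquad
\cE_t(g)=\exp\Big(\int_0^tg_s\cdot dX_s-\frac12\int_0^t|g_s|^2ds\Big),\qquad
\Lambda_t=\int\cE_t(\theta)\,d\Pi .
\]
By independence and the Cameron--Martin formula, $X$ is a Brownian motion under the measure $d\QQ=\Lambda_T^{-1}d\PP$ on $\cG_T$, and $d\PP/d\QQ=\Lambda_t$ on $\cG_t$. The state price density is $\rho_T=e^{-rT}/\Lambda_T$.

Let $F$ be any probability mixture of variables $\exp(X(g)-v/2)$ with $\|g\|^2\le v\le L$. Jensen's inequality gives
\begin{equation}\label{mom}
\EE^\QQ F\le1,\qquad \EE^\QQ F^x\le e^{(x^2+|x|)L/2}\quad\text{for }x\in\RR\setminus(0,1).
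\end{equation}

\subsection{The optimal strategy}

The Malliavin derivative of the likelihood is $D_t\Lambda_T=\int\theta_t\,\cE_T(\theta)\,d\Pi$, so $|D_t\Lambda_T|\le R\Lambda_T$. For every $t$ define
\[
H_t=\EE^\QQ\big(\Lambda_T^{-1}\big|\cG_t\big),\qquad
\kappa_t=H_t^{-1}\,\EE^\QQ\big(\Lambda_T^{-2}D_t\Lambda_T\big|\cG_t\big).
\]
Then $|\kappa_t|\le R$. Also $H_0>1$. Indeed, equality in Jensen's inequality would give $\Lambda_T=1$, and then $\EE(g,\theta)^2=\EE X(g)^2-\|g\|^2=0$ for all $g$.

The next theorem is a standard application of the martingale method; compare \cite{La,XZ,XXZ}.

\begin{theorem}\label{t:opt}
Put
\[
c=y_T+\frac{(z-y_T)H_0}{H_0-1},\qquad Z_t=e^{-r(T-t)}(c-y_T)\frac{H_t}{H_0}.
\]
The solution of Problem (MV) is
\begin{equation}\label{opt}
Y_t=ce^{-r(T-t)}-Z_t,\qquad \sigma^\top u_t=Z_t\kappa_t .
\end{equation}
\end{theorem}
\begin{proof}
Let $\Psi=1/\Lambda_T$, so that $\EE\Psi=1$ and $\mathrm{Var}(\Psi)=H_0-1$. For any admissible portfolio, $\EE^\QQ\|u\|=\EE(\Psi\|u\|)<\infty$. The discounted wealth is therefore a $\QQ$-martingale, and the constraint gives $\Cov(\Psi,Y_T)=y_T-z$. By Cauchy--Schwarz, $\mathrm{Var}(Y_T)\ge(z-y_T)^2/(H_0-1)$, with equality exactly when $Y_T=c-(c-y_T)\Psi/H_0$.

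By \eqref{mom} and the chain rule, $\Psi\in\mathbb D^{1,2}$ under $\QQ$, with $D\Psi=-\Lambda_T^{-2}D\Lambda_T$. Theorem \ref{t:CO} gives $dH_t=-H_t\kappa_t\cdot dX_t$. Hence \eqref{opt} solves \eqref{wealth} and has the required terminal value. It is admissible because, by \eqref{mom}, every moment of $Z_t$ is bounded in $t$.
\end{proof}

The level $c$ is the constant $c_1$ that is an input of the scheme in \cite{XXZ}. Given approximations $\hat H_0,\hat H_t>0$ and $\hat\kappa_t$ with $|\hat\kappa_t|\le R$, we define $\hat Z_t,\hat Y_t,\hat u_t$ by the formulas of Theorem \ref{t:opt}, keeping $c$. The relative error is
\begin{equation}\label{err}
\err_t:=\frac{|\hat Y_t-Y_t|+R^{-1}|\sigma^\top(\hat u_t-u_t)|}{|Z_t|}
\le2\Big|\frac{\hat H_t}{H_t}\,\frac{H_0}{\hat H_0}-1\Big|+\frac{|\hat\kappa_t-\kappa_t|}R .
\end{equation}
The $L^2$ norm of the numerator is at most $\|Z_t\|_4\|\err_t\|_4$. A bound on $\err_t$ thus gives an absolute bound of the same order, with a model-dependent constant as in \eqref{old}.

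\section{Numerical schemes based on the likelihood}

Our schemes discretize the likelihood directly and never solve the filtering SDE. Several of their ingredients are known. The approximate likelihood below goes back to Clark's robust filter \cite{Cl}. First-order convergence of discretized filters on a fixed horizon is due to Picard \cite{Pi}; see \cite{CO} for higher orders. Local recombination of particles was introduced by Litterer and Lyons \cite{LL} and is used for filtering in \cite{LeL}. Representing a function of the filter by finitely many backward vectors is familiar from \cite{SS}. The Markov chain of Section \ref{s:mc} is a form of the proximal sampler \cite{LST,CCSW}, and Gopi, Lee and Liu \cite{GLL} obtained nearly dimension-free bounds for it with Lipschitz convex potentials. We compute normalizing constants by path sampling \cite{GM}. The lower bound uses conditioning on Brownian bridges, as Clark and Cameron \cite{CC} and M\"uller-Gronbach \cite{MG} do for SDEs.

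\subsection{Discretization of time}

Let $I_k=((k-1)\delta,k\delta]$, $\xi_k=X_{k\delta}-X_{(k-1)\delta}$ and $\xi=(\xi_1,\dots,\xi_n)$. For a function $g$, let $\bar g$ equal the mean of $g$ on each $I_k$, and let $\tilde g=g-\bar g$. Then $X(\bar g)$ is a function of $\xi$. The variable $X(\tilde g)$ is a function of the Brownian bridges of $X$ on the cells, which are independent of $\xi$ under $\QQ$. Put
\[
w(\theta)=\exp\big(X(\bar\theta)-\tfrac12\|\theta\|^2\big),\qquad
\Lambda^\delta=\int w\,d\Pi,\qquad \av f=\frac1{\Lambda^\delta}\int fw\,d\Pi .
\]
We call $\av\cdot$ the smoother of the discretized model. For a grid date $t=k\delta$, let
\[
H^\delta_t=\EE^\QQ\big(1/\Lambda^\delta\big|\cG_t\big),\qquad
\kappa^\delta_t=(H^\delta_t)^{-1}\EE^\QQ\big(\av{\theta_t}/\Lambda^\delta\big|\cG_t\big).
\]
These are functions of $\xi_1,\dots,\xi_k$.

\begin{theorem}\label{t:time}
Assume (A). For $p\ge2$, $n\ge C_p\Gamma^3$ and every grid date $t$,
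\[
\Big\|\frac{H_t^\delta}{H_t}-1\Big\|_p+\Big\|\frac{H_t}{H_t^\delta}-1\Big\|_p
+\frac{\|\kappa^\delta_t-\kappa_t\|_p}R\le C_p\frac{\Gamma^3}n .
\]
If $\theta$ is static, the left-hand side is zero for every $n$.
\end{theorem}

The last assertion holds because then $\bar\theta=\theta$. For the first, the difficulty is that future prices are weighted by $1/\Lambda^\delta$, so they do not follow the model. Removing this weight by H\"older's inequality would cost a factor $e^{C\Gamma}$. We change measure only inside exponential moments, where the cost is a factor $\Gamma$.

Brownian scaling replaces $(T,R,\lambda)$ by $(1,R\sqrt T,\lambda T)$ and preserves (A). In this subsection we therefore take $T=1$, so that $R^2\le\Gamma$ and $\lambda\le\Gamma$. Put $\epsilon=\Gamma^3\delta\le1$ and fix $t$.

Let $\bar\Lambda_t=\int\cE_t(\bar\theta)d\Pi$ and $\MM_0=\QQ\otimes\Pi$. Define a probability $\MM$ by
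\[
\frac{d\MM}{d\MM_0}=\frac{\bar\Lambda_t}{H^\delta_t\Lambda^\delta}\cdot\frac w{\Lambda^\delta},
\]
and write $\|\cdot\|_{p,\MM}$ for its norms. Under $\MM$, the operation $\av\cdot$ is conditional expectation given $X$. The density does not involve the bridges, so they keep their law and remain independent of $\xi$ and of the drift variables.

We have $1/H^\delta_t\le\EE^\QQ(\Lambda^\delta|\cG_t)$. Hence \eqref{mom} and H\"older's inequality bound the $L^2(\MM_0)$ norm of the density by $e^{C\Gamma}$. By the Jensen and Cauchy--Schwarz inequalities, every $\zeta\ge0$ satisfies
\begin{equation}\label{transfer}
\EE^{\MM_0}e^\zeta\le e^{3\Gamma}\quad\Longrightarrow\quad
\EE^\MM e^{\zeta/(2\Gamma)}\le\big(\EE^\MM e^{\zeta/2}\big)^{1/\Gamma}\le C .
\end{equation}
The conclusion also holds under $\MM_0$. Note that $\int e^{N_1}d\Pi\le e^{2\Gamma}$.

\begin{lemma}\label{l:size}
The expectation of $\exp(\|\tilde\theta\|^2/(24\epsilon))$ is at most $C$, both under $\MM$ and under $\Pi$.
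\end{lemma}
\begin{proof}
We have $\|\tilde B\|\le\lambda R\delta\le\epsilon$. Since $\tilde J$ vanishes on cells without a jump, $\|\tilde J\|^2\le R^2\delta N_1$. Moreover $\|\tilde M\|^2\le\int_0^1|M_s-M_{\lfloor s/\delta\rfloor\delta}|^2ds$. By Jensen's inequality in $s$ and Lemma \ref{l:mart}, the variable $\zeta=\|\tilde M\|^2/(4\Gamma^2\delta)$ satisfies $\int e^\zeta d\Pi\le\sqrt2$. It is independent of $N_1$, so \eqref{transfer} applies to $\zeta+N_1$. Finally,
\[
\|\tilde\theta\|^2\le3\epsilon+12\Gamma^2\delta(\zeta+N_1)=3\epsilon+24\epsilon\,\frac{\zeta+N_1}{2\Gamma}.\qedhere
\]
\end{proof}

This bounds $X(\tilde\theta)$ by the order $\sqrt\epsilon$. Averaging over the smoother gains another factor $\sqrt\epsilon$.

\begin{lemma}\label{l:cancel}
Let $f$ be a vector-valued function of the drift variables with $|f|\le1$. Then $\|\av{fX(\tilde\theta)}\|_{p,\MM}\le C_p\epsilon$ for $p\ge2$.
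\end{lemma}
\begin{proof}
Given $\xi$, the vector $\av{fX(\tilde\theta)}$ is centered Gaussian with second moment
\[
\Sigma(\theta)^2:=\int_0^1|\av{f\otimes\tilde\theta_s}|^2ds .
\]
Its conditional $L^p$ norm is at most $C_p\Sigma(\theta)$ in any dimension. We have $\Sigma(\theta)\le\Sigma(B)+\Sigma(M)+\Sigma(J)$ and $\Sigma(B)\le\epsilon$. It remains to bound the other two terms in $L^p(\MM)$.

\emph{The martingale part.} By Cauchy--Schwarz,
\[
\Sigma(M)^2=\sum_j\|\av{f_j\tilde M}\|^2\le\sup_{\|g\|\le1}\av{(g,\tilde M)^2}.
\]
Fix $g$ and put $\psi_s=\int_0^s\tilde g$. This function vanishes on the grid, so $\|\psi\|\le\delta$ and
\[
(g,\tilde M)=(\tilde g,M)=-\int_0^1\psi_s\cdot dM_s .
\]
By Lemma \ref{l:mart}, $\zeta=(g,\tilde M)^2/(4\Gamma^2\delta^2)$ satisfies $\int e^\zeta d\Pi\le\sqrt2$. Jensen's inequality gives $\av\zeta\le\av{\log(w/\Lambda^\delta)}+\log\int e^\zeta d\Pi$. This bound is uniform in $g$, and so
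\[
\Sigma(M)^2\le4\Gamma^2\delta^2\big(1+\av{\log^+(w/\Lambda^\delta)}\big).
\]
Since $\EE^{\MM_0}\max(1,w/\Lambda^\delta)\le2$, \eqref{transfer} yields $\|\Sigma(M)\|_{p,\MM}\le C_p\Gamma^{3/2}\delta$.

\emph{The jump part.} We may assume $\lambda>0$. Let $\tau_1<\tau_2<\cdots$ be the jump times of $N$. For $s\in I_k$ we have $|\tilde J_s|\le2R\sum_i1_{\{\tau_i\in I_k\}}$.

Under $\av\cdot$, condition on all drift variables except the $i$th waiting time of $N$. Let $p_i$ be the conditional density of $\tau_i$, and put $P_i=p_i(\tau_i)$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\sum_k\av{1_{\{\tau_i\in I_k\}}}^2\le\Big\langle\sum_k\Big(\int_{I_k}p_i\Big)^2\Big\rangle
\le\delta\Big\langle\int_0^1p_i^2\Big\rangle=\delta\av{P_i1_{\{N_1\ge i\}}}.
\]
Minkowski's inequality now gives
\begin{equation}\label{SJ}
\Sigma(J)\le2R\delta\sum_{i\ge1}\av{P_i1_{\{N_1\ge i\}}}^{1/2}.
\end{equation}

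To bound $P_i$, we delay the $i$th and all later jumps by $x>0$, and call the resulting drift $\theta^{i,x}$. Then
\[
p_i(\tau_i+x)=P_i\,e^{-\lambda x}\,w(\theta^{i,x})/w(\theta).
\]
Put $\eta=(14p)^{-2}\Gamma^{-3}$, so that $\lambda\eta\le1$. The integral of the left-hand side over $0<x<\eta$ is at most one. By Cauchy--Schwarz,
\begin{equation}\label{Pi}
P_i\le\frac e{\eta^2}\int_0^\eta\frac{w(\theta)}{w(\theta^{i,x})}\,dx .
\end{equation}
For $x<\eta$, the function $\phi=\theta-\theta^{i,x}$ is bounded by $2R$. It vanishes outside $\bigcup_j[\tau_j,\tau_j+x)$, whose measure within $[0,1]$ is at most $N_1\eta$. Let $\chi=X(\bar\phi)/\|\bar\phi\|$, with $\chi=0$ if $\bar\phi=0$. Then
\[
\log\frac{w(\theta)}{w(\theta^{i,x})}
\le2R\sqrt{N_1\eta}\,|\chi|+5R^2N_1\eta
\le7\sqrt{\Gamma\eta}\,\big(N_1+\chi^2/4\big)=\frac{N_1+\chi^2/4}{2p\Gamma}.
\]
Under $\MM_0$, given the drift variables, $\chi$ is standard normal or zero. Hence \eqref{transfer} applies to $N_1+\chi^2/4$, and the ratio in \eqref{Pi} has $L^p(\MM)$ norm at most $C$. It follows that $\|P_i\|_{p,\MM}\le C_p\Gamma^3$.

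By \eqref{transfer} we also have $\MM(N_1\ge i)\le Ce^{-i/(2\Gamma)}$. From \eqref{SJ} and H\"older's inequality,
\[
\|\Sigma(J)\|_{p,\MM}\le2R\delta\sum_{i\ge1}\|P_i\|_{p,\MM}^{1/2}\,\MM(N_1\ge i)^{1/(2p)}
\le C_p\,\Gamma^{1/2}\delta\cdot\Gamma^{3/2}\cdot\Gamma=C_p\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:time}]
Put $F_0=\av{e^{X(\tilde\theta)}}$ and $F_1=\av{\theta_te^{X(\tilde\theta)}}$. Then $\Lambda_T=\Lambda^\delta F_0$ and $D_t\Lambda_T=\Lambda^\delta F_1$. Let $q\ge2$, and let $\epsilon$ be small in terms of $q$.

Under $\MM$, given $\xi$ and the drift, $X(\tilde\theta)$ has law $N(0,\|\tilde\theta\|^2)$. From $|e^x-1-x|\le x^2e^{|x|}$ and Lemma \ref{l:size},
\[
\EE^\MM\big|e^{X(\tilde\theta)}-1-X(\tilde\theta)\big|^q
\le C_q\EE^\MM\big(\|\tilde\theta\|^{2q}e^{q^2\|\tilde\theta\|^2}\big)\le C_q\epsilon^q .
\]
Together with Lemma \ref{l:cancel}, this gives
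\[
\|F_0-1\|_{q,\MM}+R^{-1}\|F_1-\av{\theta_t}\|_{q,\MM}\le C_q\epsilon .
\]
Also $\EE^\MM F_0^{-q}\le\EE^\MM e^{-qX(\tilde\theta)}\le C$. Taking $q$ to be a large multiple of $p$ and using H\"older's inequality, we obtain
\begin{equation}\label{F}
\|F_0^{-1}-1\|_{4p,\MM}+R^{-1}\|F_1F_0^{-2}-\av{\theta_t}\|_{4p,\MM}\le C_p\epsilon,
\qquad\|F_0\|_{4p,\MM}\le C_p .
\end{equation}

We now return to $\PP$. The operator $\EE^*\zeta=\EE^\QQ(\zeta/\Lambda^\delta|\cG_t)/H^\delta_t$ is a conditional expectation, and
\[
\frac{H_t}{H^\delta_t}=\EE^*F_0^{-1},\qquad
\frac{H^\delta_t}{H_t}\le\EE^*F_0,\qquad
\frac{H_t}{H_t^\delta}\kappa_t-\kappa^\delta_t=\EE^*\big(F_1F_0^{-2}-\av{\theta_t}\big).
\]
Jensen's inequality gives $\|\EE^*\zeta\|_{2p}^{2p}\le\EE^\MM(|\zeta|^{2p}\Lambda_t/\bar\Lambda_t)$. We have $\cE_t(\theta)=\cE_t(\bar\theta)\cE_t(\tilde\theta)$, with factors that are independent under $\QQ$. By Cauchy--Schwarz in $\Pi$ and Lemma \ref{l:size},
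\[
\EE^\MM\Big(\frac{\Lambda_t}{\bar\Lambda_t}\Big)^2=\EE^\QQ\frac{\Lambda_t^2}{\bar\Lambda_t}
\le\int\EE^\QQ\frac{\cE_t(\theta)^2}{\cE_t(\bar\theta)}\,d\Pi\le\int e^{\|\tilde\theta\|^2}d\Pi\le C .
\]
Hence $\|\EE^*\zeta\|_{2p}\le C\|\zeta\|_{4p,\MM}$. The theorem follows from \eqref{F} and the relations
\[
\Big|\frac{H^\delta_t}{H_t}-1\Big|=\frac{H^\delta_t}{H_t}\Big|\frac{H_t}{H^\delta_t}-1\Big|,\qquad
|\kappa_t-\kappa^\delta_t|\le\Big|\frac{H_t}{H^\delta_t}\kappa_t-\kappa^\delta_t\Big|+R\Big|\frac{H_t}{H^\delta_t}-1\Big|.\qedhere
\]
\end{proof}

\subsection{A deterministic scheme and its analysis}

Let $\theta$ be a Markov chain with states $v_1,\dots,v_K\in\RR^d$, generator $\mathsf G$ and initial law $\alpha_0$, a row vector. Take $\lambda=\max_j|\mathsf G_{jj}|$. Only the projection of $X$ on the span of the states matters, so we may assume $d\le K$. Put
\[
A(x)=\exp\Big(\delta\mathsf G+\mathrm{diag}\big(v_j\cdot x-\tfrac\delta2|v_j|^2\big)\Big),
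\]
\[
\alpha_k=\alpha_0A(\xi_1)\cdots A(\xi_k),\qquad \beta_k=A(\xi_{k+1})\cdots A(\xi_n)\one .
\]
By the Feynman--Kac formula,
\begin{equation}\label{FK}
A(x)_{ij}=\EE\Big(\exp\Big\{\int_0^\delta\big(\theta_s\cdot x/\delta-\tfrac12|\theta_s|^2\big)ds\Big\}1_{\{\theta_\delta=v_j\}}\,\Big|\,\theta_0=v_i\Big).
\end{equation}
Therefore $\Lambda^\delta=\alpha_k\beta_k$ and $\Lambda^\delta\av{\theta_{k\delta}}=\sum_jv_j\alpha_{k,j}\beta_{k,j}$. For nonzero row vectors $\alpha\ge0$, let $\Phi_k(\alpha)=\EE^\QQ(1/(\alpha\beta_k))$. At $t=k\delta$,
\begin{equation}\label{Phi}
H^\delta_t=\Phi_k(\alpha_k),\qquad
\kappa^\delta_t=-\sum_jv_j\,\alpha_{k,j}\,\partial_j\log\Phi_k(\alpha_k).
\end{equation}

We approximate $\Phi_k$ by $\hat\Phi_k(\alpha)=\sum_i\omega^i/(\alpha\beta^i)$, with particles $\beta^i\in(0,\infty)^K$ and weights $\omega^i>0$. Fix an integer $\ell$ and let $\varphi$ be the standard normal density. At $k=n$ there is one particle $\one$, of weight one. We pass from $k+1$ to $k$ in three steps.

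\begin{enumerate}
\item \emph{Branching.} Replace each particle $\beta$ of weight $\omega$ by the particles $A(\sqrt\delta x)\beta$ of weights $\omega\prod_{j\le d}(\varphi(x_j)/\ell)$, where $x\in\{i/\ell:i\in\mathbb Z,\ |i|\le\ell^2\}^d$.
\item \emph{Regularization.} Replace each $\beta$ by $\beta+\varsigma(\one^\top\beta)\one$, where $\varsigma=e^{-7L-\ell}$. Then divide the particle and its weight by the particle's last coordinate.
\item \emph{Recombination.} In each dyadic box $\prod_{j<K}[2^{i_j},2^{i_j+1})\times\{1\}$, use Theorem \ref{t:car} to keep at most $\ell^{K-1}$ particles, preserving all moments of degree less than $\ell$.
\end{enumerate}

This backward pass does not use the observed prices. We define $\hat H_t$ and $\hat\kappa_t$ by \eqref{Phi} with $\hat\Phi_k$ in place of $\Phi_k$. Then $\hat\kappa_t$ is an explicit convex combination of the $v_j$.

\begin{theorem}\label{t:det}
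Let $\theta$ be a $K$-state Markov chain satisfying (A). Let $n\ge L$ and $\ell\ge\max(3\log n,C_K)$. The scheme keeps at most $C_K(\ell(L+\ell))^{K-1}$ particles per date and costs at most $C_Kn(L+\ell)^{7K}$ operations for all dates together. At every grid date $t$ the following hold.
\begin{enumerate}
\item[(a)] If $p\ge2$ and $n\ge C_p\Gamma^3$, then $\|\err_t\|_p\le C_{p,K}\Gamma^3/n$.
\item[(b)] If $\theta$ is static, then $\err_t\le C_Ke^{-\ell/3}$ on every price path.
\end{enumerate}
\end{theorem}

\begin{proof}
After step 2 all coordinates lie in $[\varsigma/2,2/\varsigma]$. So at most $(C(L+\ell))^{K-1}$ boxes are occupied, which bounds the number of particles. Step 1 multiplies that number by at most $(2\ell^2+1)^K$, and step 3 costs $C_K\ell^{3K}$ per particle. This gives the total cost.

We claim that each step increases the logarithmic error, uniformly in $\alpha$, by at most $C_Ke^{-\ell}$.

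\emph{Step 1.} Let $F(x)$, $x\in\RR$, be a probability mixture of exponentials $e^{\ba x}$ with $|\ba|\le1$. Then
\[
e^{-|x|}\le F(x)\le e^{|x|},\qquad \mathrm{Re}\,F(x+\mathrm iy)\ge F(x)\cos1\quad(|y|\le1).
\]
Theorem \ref{t:trap} thus applies to $\varphi/F$ with an absolute constant. The nodes with $|x|>\ell$ contribute at most $Ce^{-\ell}$, and $\int\varphi/F\ge1/C$. So the one-dimensional rule has relative error at most $Ce^{-\ell}$.

By \eqref{FK} and $R\sqrt\delta\le1$, the function $x\mapsto\alpha A(\sqrt\delta x)\beta$ is a positive multiple of such an $F$ in each coordinate. Apply the rule one coordinate at a time, and average over $\beta=\beta_{k+1}$. Since all terms are positive, the product rule evaluates
\[
\Phi_k(\alpha)=\int\Phi_{k+1}\big(\alpha A(\sqrt\delta x)\big)\prod_j\varphi(x_j)\,dx
\]
with logarithmic error at most $C_Ke^{-\ell}$. Again by positivity, replacing $\Phi_{k+1}$ by $\hat\Phi_{k+1}$ in the rule adds at most $\sup|\log(\hat\Phi_{k+1}/\Phi_{k+1})|$.

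\emph{Step 2.} This step replaces the argument $\alpha$ by $\alpha+\varsigma(\alpha\one)\one^\top$. It is enough to bound the effect on the exact function $\Phi_k$. By homogeneity, assume $\alpha\one=1$. Then \eqref{mom} applies to $\alpha\beta_k$ and to each coordinate of $\beta_k$. It gives $\Phi_k(\alpha)\ge1$ and
\[
0\le\Phi_k(\alpha)-\Phi_k(\alpha+\varsigma\one^\top)
\le\varsigma\,\EE^\QQ\frac{\one^\top\beta_k}{(\alpha\beta_k)^2}\le\varsigma Ke^{3L/2}e^{5L}\le Ke^{-\ell}.
\]

\emph{Step 3.} In a box with center $\beta^0$ we have $|\beta_j-\beta^0_j|\le\beta^0_j/3$ for all $j$. Since $\alpha\ge0$, the number $y=\alpha(\beta^0-\beta)/(\alpha\beta^0)$ satisfies $|y|\le1/3$. Moreover
\[
\frac1{\alpha\beta^0}\sum_{i=0}^{\ell-1}y^i=\frac{1-y^\ell}{\alpha\beta}.
\]
The left-hand side is a polynomial in $\beta$ of degree less than $\ell$, so its integral is preserved. The logarithm of the contribution of each box therefore changes by at most $C3^{-\ell}$. This proves the claim.

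Summing over the dates, we have for all $k$ and $\alpha$
\begin{equation}\label{logerr}
|\log\hat\Phi_k(\alpha)-\log\Phi_k(\alpha)|\le\eta:=C_Kne^{-\ell}\le C_Ke^{-2\ell/3}.
\end{equation}

To treat $\hat\kappa_t$, fix a unit vector $\mathbf e$ and put $\alpha(s)_j=\alpha_{k,j}\exp(s\,\mathbf e\cdot v_j/R)$. The function $U_\beta(s)=\log(\alpha(s)\beta)$ satisfies $|U_\beta'|\le1$ and $0\le U_\beta''\le1$. Both $\Phi_k(\alpha(s))$ and $\hat\Phi_k(\alpha(s))$ are positive mixtures of the functions $e^{-U_\beta(s)}$. The second derivative of the logarithm of such a mixture is a variance of $U_\beta'$ minus a mean of $U_\beta''$, so it lies in $[-1,1]$.

Thus $\psi(s)=\log(\hat\Phi_k/\Phi_k)(\alpha(s))$ satisfies $|\psi|\le\eta$ and $|\psi''|\le2$ on $\RR$. Taylor's formula at $s=\pm\sqrt\eta$ gives $|\psi'(0)|\le2\sqrt\eta$. As $\psi'(0)=\mathbf e\cdot(\kappa^\delta_t-\hat\kappa_t)/R$, we obtain on every path
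\[
|\log(\hat H_t/H^\delta_t)|+R^{-1}|\hat\kappa_t-\kappa^\delta_t|\le C_Ke^{-\ell/3}\le C_K/n .
\]
Now (a) and (b) follow from \eqref{err} and Theorem \ref{t:time}, used at the dates $0$ and $t$.
\end{proof}

\subsection{A dimension-free scheme and its analysis}\label{s:mc}

The cost bound in Theorem \ref{t:det} is exponential in $K$. We now return to an arbitrary drift satisfying (A).

Fix $t=k\delta$ and the observed $\xi_1,\dots,\xi_k$. Write the future increments as $\sqrt\delta x$ with $x\in\RR^{d(n-k)}$, and regard $V=\log\Lambda^\delta$ and $\av\cdot$ as functions of $x$. The weight $w$ depends on $x$ only through the factor $e^{\ba\cdot x}$, where
\[
\ba=\Big(\delta^{-1/2}\int_{I_j}\theta_s\,ds\Big)_{j>k},\qquad|\ba|^2\le L .
\]
Hence $\nabla V=\av\ba$ and $\nabla\av f=\av{f\ba}-\av f\av\ba$. In particular, $V$ is convex and $\sqrt L$-Lipschitz. The functions
\[
g=\av{\theta_t},\qquad q=|\nabla V|^2-\Delta V=2|\av\ba|^2-\av{|\ba|^2}
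\]
satisfy
\begin{equation}\label{lip}
|g|\le R,\qquad\Lip(g)\le R\sqrt L,\qquad|q|\le L,\qquad\Lip(q)\le5L^{3/2}.
\end{equation}

Let $\gamma$ be the standard Gaussian law, and let $\nu_s$ be the probability proportional to $e^{-V(sx)}\gamma(dx)$, $0\le s\le1$. Gaussian integration by parts shows that the derivative of $\log\int e^{-V(sx)}\gamma(dx)$ in $s$ is $s\int q(sx)\nu_s(dx)$. Therefore
\begin{equation}\label{path}
\log H^\delta_t=-V(0)+\int_0^1\!\!\int s\,q(sx)\,\nu_s(dx)\,ds,\qquad
\kappa^\delta_t=\int g\,d\nu_1 .
\end{equation}
Both integrands are bounded, and all the measures are strongly log-concave.

To sample from $\nu_s$, put $U(x)=V(sx)$ and $h=1/(4L)$. Start from $x_0\sim\gamma$ and pass from $x_j$ to $x_{j+1}$ as follows.
\begin{enumerate}
\item Draw $y\sim N((1-h)x_j,\,h(1-h)I)$ and put $v=\nabla U(y)$.
\item Draw $x\sim N(y-hv,\,hI)$ and accept it with probability $\exp(-U(x)+U(y)+v\cdot(x-y))$. This number is at most one by convexity. Repeat this step until a proposal is accepted, and call that proposal $x_{j+1}$.
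\end{enumerate}

\begin{lemma}\label{l:chain}
Each proposal is accepted with probability at least $1/e$. For every real Lipschitz function $f$,
\[
\Big|\EE f(x_j)-\int f\,d\nu_s\Big|\le\sqrt L\,e^{-jh}\,\Lip(f).
\]
\end{lemma}
\begin{proof}
Given $y$, and with the smoother evaluated at $sy$, a Gaussian integral gives
\[
\EE\,e^{U(x)-U(y)-v\cdot(x-y)}
=\big\langle\exp\big(-h(s\ba-v)\cdot v+\tfrac h2|s\ba-v|^2\big)\big\rangle\le e^{4Lh}=e .
\]
The first claim follows from Jensen's inequality.

The accepted point has the law $\pi_y$ with density proportional to $\exp(-U(x)-|x-y|^2/(2h))$. This is the conditional law of $x_j$ given $y$ when $x_j\sim\nu_s$. Hence $\nu_s$ is invariant for the transition operator $\mathcal P$.

For a unit vector $\mathbf e$, Theorem \ref{t:BL} gives
\[
\Big|\mathbf e\cdot\nabla_y\int f\,d\pi_y\Big|=h^{-1}|\Cov_{\pi_y}(f,\mathbf e\cdot x)|\le\Lip(f).
\]
Consequently $\Lip(\mathcal Pf)\le(1-h)\Lip(f)$.

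Finally, join $\gamma$ to $\nu_s$ by the probabilities proportional to $e^{-\tau U}\gamma$, $0\le\tau\le1$. The derivative in $\tau$ of the mean of $f$ is $-\Cov(f,U)$. By Theorem \ref{t:BL}, $|\int f\,d\gamma-\int f\,d\nu_s|\le\sqrt L\,\Lip(f)$. Apply this to $\mathcal P^jf$.
\end{proof}

A \emph{particle for $\nu_s$} is the state of this chain after $\lceil2L\log(mL^2)\rceil$ steps. Independently for $i=1,\dots,m$, draw $s_i$ uniformly from $[0,1]$, a particle $x^i$ for $\nu_{s_i}$, and a particle $\check x^i$ for $\nu_1$. Set
\[
\log\hat H_t=-V(0)+\frac1m\sum_{i=1}^ms_i\,q(s_ix^i),\qquad
\hat\kappa_t=\frac1m\sum_{i=1}^mg(\check x^i).
\]
The same procedure at date $0$ gives $\hat H_0$.

\begin{theorem}\label{t:mc}
Assume (A). For $p\ge2$, $n\ge C_p\Gamma^3$, $m\ge L^2$ and every grid date $t$,
\[
\|\err_t\|_p\le C_p\Big(\frac{\Gamma^3}n+\frac L{\sqrt m}\Big).
\]
If $\theta$ is static, the first term and the restriction on $n$ can be dropped. The expected number of evaluations of $(V,\nabla V,\Delta V,g)$ is at most $CmL\log(2mL)$.
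\end{theorem}
\begin{proof}
The number of evaluations follows from Lemma \ref{l:chain}. For the error, condition on the prices. By that lemma, \eqref{lip} and \eqref{path}, the biases of $\hat\kappa_t$ and $\log\hat H_t$ relative to $\kappa^\delta_t$ and $\log H^\delta_t$ are at most $R/\sqrt m$ and $5L/\sqrt m$.

The summands of $\hat\kappa_t$ are independent and bounded by $R$. Symmetrization and Khintchine's inequality give $\|\hat\kappa_t-\kappa^\delta_t\|_p\le C_pR/\sqrt m$ in any dimension.

Put $\zeta=\log(\hat H_t/H^\delta_t)$ and $\eta=L/\sqrt m\le1$. Hoeffding's lemma gives
\[
\EE e^{y\zeta}\le\exp\big(5|y|\eta+y^2\eta^2/2\big),\qquad y\in\RR .
\]
Taking $y=\pm1/\eta$ and $y=\pm2p$ shows that $\|\zeta\|_{2p}\le C_p\eta$ and $\|e^{|\zeta|}\|_{2p}\le C_p$. Hence $\|e^{\pm\zeta}-1\|_p\le C_p\eta$ for every $p$. In \eqref{err}, write
\[
\frac{\hat H_t}{H_t}\frac{H_0}{\hat H_0}
=\frac{\hat H_t}{H^\delta_t}\cdot\frac{H^\delta_t}{H_t}\cdot\frac{H_0}{H^\delta_0}\cdot\frac{H^\delta_0}{\hat H_0},
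\]
and apply H\"older's inequality and Theorem \ref{t:time} with exponent $4p$.
\end{proof}

\begin{remark}
For a $K$-state chain, one evaluation is a forward and a backward pass through the matrices $A(\xi_j)$. Their first and second derivatives are blocks of exponentials of block triangular matrices of size $3K$ \cite{VL}. The expected cost of relative accuracy $\varepsilon$ is then polynomial in $d$, $K$, $\Gamma$ and $1/\varepsilon$ jointly. For a general drift, such as a diffusion, an evaluation is a smoothing problem whose cost we do not bound.
\end{remark}

\subsection{A lower bound}

A \emph{method with $n$ observations} reads the prices at $n$ dates in $[0,T]$ and returns a measurable function of what it has read. Each date may depend on the prices already read. The dates and the output may also depend on an independent random seed. Let $e_n$ be the infimum of $\|\hat Y-Y_T\|_2$ over the outputs $\hat Y$ of all such methods.

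\begin{theorem}\label{t:low}
If (A) holds and $\theta$ is not static, then $\liminf_{n\to\infty}ne_n>0$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on the model but not on the method or on $n$. Put $f_s=D_s\Lambda_T=\int\theta_s\,\cE_T(\theta)\,d\Pi$.

\emph{Step 1: $f$ has an absolutely continuous version with $\EE^\QQ\|f'\|^2<\infty$.} For almost every path of $X$, the functional
\[
\psi\mapsto\int\Big(\int_0^T\psi_s\cdot dM_s\Big)\cE_T(\theta)\,d\Pi
\]
on $L^2([0,T];\RR^d)$ has norm at most $\sqrt\lambda R\|\cE_T(\theta)\|_{L^2(\Pi)}$. Its Riesz representative is the derivative of the part of $f$ that comes from $M$. The rest of $f$ is a Lipschitz map from $[0,T]$ to $L^2(\QQ)$, by Minkowski's inequality, \eqref{mom} and $\int|J_s-J_{s'}|d\Pi\le2R\lambda|s-s'|$. It is therefore the integral of a bounded $L^2(\QQ)$-valued function.

\emph{Step 2: $f$ is poorly approximated by step functions.} Suppose $f_s=f_{s'}$ almost surely. Multiplying by $X(g)$ and taking $\QQ$-expectations gives $\int(g,\theta)(\theta_s-\theta_{s'})d\Pi=0$ for all $g$. Since $\theta$ is mean-square continuous, this forces $\int|\theta_s-\theta_{s'}|^2d\Pi=0$. As $\theta$ is not static, $f$ is nonconstant with positive probability.

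Fix a nonconstant path of $f$. Some coordinate $f^j$ has a nonzero derivative on a set of positive measure. Passing to a subset, we find $\eta>0$ and a set $E$ of measure $|E|>0$ such that
\[
|f^j_s-f^j_{s'}|\ge\eta|s-s'|\qquad(s,s'\in E).
\]
The part of $E$ on which $f^j$ is within $\eta|E|/(8n)$ of a given number has measure at most $|E|/(4n)$. So every function with at most $2n$ values differs from $f$ by at least $\eta|E|/(8n)$ on half of $E$. Consequently
\[
\varkappa:=\inf_n\,\inf\{n\|f-\phi\|:\phi\text{ takes at most }2n\text{ values}\}
\]
satisfies $\EE^\QQ\varkappa>0$.

\emph{Step 3: comparison with the error of a method.} Take any method with $n$ observations, and afterwards reveal the prices at the dates $kT/n$ as well. Let $\cI$ be generated by the seed and all these observations. The dates cut $[0,T]$ into at most $2n$ cells of length at most $T/n$. Bars and tildes now refer to these cells. By induction on the observations, under $\QQ$ and given $\cI$, the process $X$ consists of independent Brownian bridges between the observed values.

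Let $\Lambda^\circ$ be the likelihood of a conditionally independent copy of $X$ given $\cI$. Since $Y_T$ is a nonconstant affine function of $\Psi=1/\Lambda_T$, the output $\hat Y$ defines an $\cI$-measurable $\hat\Psi$ with $\|\Psi-\hat\Psi\|_2\le C\|\hat Y-Y_T\|_2$. We have
\[
|\Lambda_T-\Lambda^\circ|\le\Lambda_T\Lambda^\circ\big(|\Psi-\hat\Psi|+|1/\Lambda^\circ-\hat\Psi|\big),
\]
and the two terms in the bracket have the same law. Two applications of H\"older's inequality and \eqref{mom} give
\begin{equation}\label{copy}
\|\Lambda_T-\Lambda^\circ\|_{L^{4/3}(\QQ)}\le C\|\Psi-\hat\Psi\|_{L^{3/2}(\QQ)}\le C\|\hat Y-Y_T\|_2 .
\end{equation}

Let $\phi=\EE^\QQ(f|\cI)=\int\theta\,\cE_T(\bar\theta)\,d\Pi$ and $g=\tilde\phi/\|\tilde\phi\|$, with $g=0$ if $\tilde\phi=0$. Given $\cI$, the integral $X(g)$ against the bridges is standard normal or zero, and it is independent of $\Lambda^\circ$. Hence
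\[
\EE^\QQ\big((\Lambda_T-\Lambda^\circ)X(g)\big|\cI\big)=\int(g,\tilde\theta)\,\cE_T(\bar\theta)\,d\Pi=\|\tilde\phi\| .
\]
By \eqref{copy} and H\"older's inequality, $\EE^\QQ\|\tilde\phi\|\le C\|\hat Y-Y_T\|_2$.

Poincar\'e's inequality on each cell gives $\|\tilde f-\tilde\phi\|\le(T/n)\|f'-\EE^\QQ(f'|\cI)\|$. Also $\varkappa\le n\|\tilde f\|$. Since $\cI$ contains the observations on the uniform grid,
\[
\EE^\QQ\varkappa\le Cn\|\hat Y-Y_T\|_2
+T\Big(\EE^\QQ\big\|f'-\EE^\QQ(f'|X_{T/n},X_{2T/n},\dots,X_T)\big\|^2\Big)^{1/2}.
\]
The last term does not depend on the method. It tends to zero, because bounded continuous functions of finitely many values of $X$ are dense in $L^2(\QQ)$. This proves the theorem.
\end{proof}

\subsection{Comparison of the schemes}\label{s:comp}

The comparisons below are analytic; we report no simulations.

\begin{corollary}
Fix a $K$-state Markov drift satisfying (A). As $\varepsilon\to0$, the deterministic scheme computes the optimal wealth and portfolio with $L^2$ error at most $\varepsilon$, at all dates of a grid with $n\asymp1/\varepsilon$ steps, at total cost $O(\varepsilon^{-1}\log^{7K}(1/\varepsilon))$. If the drift is not static, every method needs $\Omega(1/\varepsilon)$ observations to reach this accuracy for $Y_T$ alone.
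\end{corollary}
\begin{proof}
Use Theorem \ref{t:det}(a) with $p=4$ and $\ell=\lceil3\log n\rceil$, and Theorem \ref{t:low}.
\end{proof}

In this corollary $c$ need not be given. The number $\hat H_0$ is deterministic and equals $H_0+O(1/n)$, so it determines $c$ to the same order.

\begin{remark}
In the model of \cite{XXZ} we have $K=2$ and $\lambda=0$. Given $n\ge L$ and a budget of $m\ge C(L+\log n)^2$ particles, we may take $\ell$ of order $\sqrt m$ in Theorem \ref{t:det}(b). Then $\err_t\le Ce^{-\sqrt m/C}$ at all grid dates and on all paths. In this static case $H_t$ is also a logistic-normal integral, by the formulas of \cite{KZ}, and fast quadrature for such integrals is classical \cite{CS}. That reduction is not available once the drift moves.
\end{remark}

\begin{remark}
Averaging independent paths, as in \cite{XXZ}, cannot give a polynomial constant, even with exact simulation. In their model let $a>b>r$, $\theta_*=b-r$, $\pi_0=\PP(\mu=a)$ and $z=2y_T$. Their estimator of $Y_0$ averages $m$ copies of
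\[
\rho_TY_T=Z_0\Big(\frac c{c-y_T}\Psi-\frac{\Psi^2}{H_0}\Big),\qquad
\Psi=\frac1{\Lambda_T},\quad1\le\frac c{c-y_T}\le2 .
\]
We always have $\Lambda_T\ge(1-\pi_0)\cE_T(\theta_*)$, and $\Lambda_T\le\cE_T(\theta_*)$ when $X_T\le0$. Hence
\[
\EE\Psi^2=H_0\le\frac{e^{\theta_*^2T}}{1-\pi_0},\qquad
\EE\Psi^4=\EE^\QQ\Lambda_T^{-3}\ge\tfrac12e^{6\theta_*^2T}.
\]
For large $\theta_*^2T$, the $L^2$ error of that estimator relative to $Z_0$ is therefore at least $\frac12(1-\pi_0)e^{2\theta_*^2T}/\sqrt m$. Theorem \ref{t:mc} gives $C(1+(a-r)^2T)/\sqrt m$ at every grid date, for $m\ge L^2$. We do not claim that the powers of $\Gamma$ and $L$ in our bounds are the smallest possible.
\end{remark}

\end{document}
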